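\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{inftheorem}{Informal Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\SC}{\mathrm{SC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\hs}{\hat\sigma}
\newcommand{\Probe}{\textsc{ProbeMatch}}

\title{\bf How Many Rankings Does It Take to Match on the Line?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-sided matching on the line when rankings have to be requested one agent at a time. There are $n$ takers and $n$ givers at distinct unknown points, each ranking the other side by distance. It is known that the rankings of one side give distortion $3$, and that an optimal matching requires almost all the rankings. We determine the tradeoff between these extremes. For every $D\in[1,3)$, we find, up to an absolute additive constant, how many rankings a deterministic algorithm must request to achieve distortion $D$ for all $k$-centrum costs simultaneously. For fixed $D\in(1,3)$, the answer is $\log n/\log\frac{D+1}{3-D}+O_D(1)$ if the rankings of one side are given, and twice as many if nothing is given. Seven of the $2n$ rankings already yield a matching with optimal egalitarian cost and distortion below $3$ for every $k$. When one side is given and only a single $k$-centrum cost matters, there is a sharp threshold at $3/2$: any fixed larger distortion is achievable deterministically with a constant number of queries, while any fixed smaller one requires $\Omega(\log k)$ queries, even with randomization.
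\end{abstract}

\section{Introduction}
Matching algorithms usually ask the participants for rankings rather than numerical costs. The resulting loss of efficiency is measured by the \emph{distortion}, the worst-case ratio between the cost of the computed matching and the optimal cost \citep{PR06}. In the metric version of the problem, introduced by \citet{CFFHT24}, the costs are distances in an unknown metric space. For general metrics and the total cost, the rankings of one side cannot guarantee distortion $o(\log n)$ \citep{ACR23}, and a sublinear guarantee was obtained only recently \citep{CHHHR26}.

The line is much better understood, thanks to \citet{FGLRV25}. They consider the \emph{$k$-centrum cost}, the sum of the $k$ largest distances in the matching, which is the egalitarian cost for $k=1$ and the utilitarian cost for $k=n$. They prove that the rankings of one side (the \emph{takers}) give distortion $3$ for all $k$ at once, which is tight, and that adding the rankings of the other side (the \emph{givers}) gives an optimal matching. They also introduce a model in which each query reveals the ranking of one agent. In this model optimality is expensive: it takes at least $n-1$ queries if the takers' rankings are given (the \emph{one-sided setting}), and at least $2n-2$ if nothing is given (the \emph{zero-knowledge setting}).

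Thus we know what is possible when no giver is asked, and when essentially all of them are. The lower bound for optimality hides a single giver in an unexpected place, which makes the output suboptimal but need not make it bad. How many agents have to be asked if a prescribed distortion between $1$ and $3$ is good enough?

\subsection{Our Contribution}
For $D\in[1,3)$, define
\begin{equation}\label{eq:N}
\rho=\frac{D+1}{3-D},\qquad p_0=0,\qquad p_{j+1}=\lfloor\rho\,p_j\rfloor+1,\qquad N(K,D)=\bigl|\{j\ge1:p_j\le K\}\bigr|.
\end{equation}
We have $N(n,1)=n$, and $N(n,D)=\log_\rho n+O_D(1)$ for $D>1$. Our main result is that this sequence answers the question for every $n$ and every $D$.

\begin{inftheorem}
Let $D\in[1,3)$ and $N=N(n,D)$. The number of queries that a deterministic algorithm needs to achieve distortion $D$ for all $k$-centrum costs simultaneously lies between $N-1$ and $\max\{N,2\}$ in the one-sided setting, and between $2N-2$ and $\max\{2N+3,N+6\}$ in the zero-knowledge setting.
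\end{inftheorem}

For example, in the one-sided setting, distortion $2$ takes $\log_3n+O(1)$ queries, and the best distortion achievable with $c\ln n$ queries tends to $1+2\tanh\frac1{2c}$. At $D=1$ we recover the lower bounds of \citet{FGLRV25}. At the other end of the range, a constant number of well-chosen rankings from the two sides gives a better guarantee than all $n$ rankings of one side.

\begin{inftheorem}
In the zero-knowledge setting, a deterministic algorithm with seven queries computes one matching that has distortion at most $3-\frac4{k+1}$ for every $k$. In particular, its egalitarian cost is optimal.
\end{inftheorem}

Our main lower bound exploits a conflict between two objectives. The egalitarian cost forces the algorithm to commit to the arrangement that its queries suggest, and the utilitarian cost punishes that commitment. An algorithm that cares about a single objective can hedge, and we determine how far a constant number of queries then goes.

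\begin{inftheorem}
Consider a single $k$-centrum cost in the one-sided setting. For every fixed $\gamma\in(0,1/2)$, distortion $3/2+\gamma$ is achievable deterministically with a number of queries independent of $n$ and $k$, whereas distortion $3/2-\gamma$ requires $\Omega_\gamma(\log k)$ queries, even with randomization. For $2/k\le\varepsilon\le1/12$, distortion $1+\varepsilon$ takes $\Theta(\varepsilon^{-1}\log(\varepsilon k))$ queries, with or without randomization. This last statement also holds in the zero-knowledge setting.
\end{inftheorem}

The reason that few queries suffice is the following. The rankings of the two extreme takers determine the order of the givers, except that certain givers could lie on either side of the takers. List those givers from farthest to nearest. If the side changes after position $i$ of the list, then each of the first $i$ givers is farther away by the full width of the takers. A late change therefore makes the optimum expensive, and it is enough to query the list at geometrically growing positions. Obtaining the exact constant for all $k$ at once takes two different bounds on the damage caused by a wrong guess, one by counting and one by reflection.

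\subsection{Further Related Work}
The closest work is that of \citet{FGLRV25}, whose model we adopt. They also compute an optimal matching from $O(n)$ \emph{rank queries}, combining a few complete rankings with the first choices of an entire side. The idea of sorting one side by the rankings of extreme agents on the other appears there, and builds on \citet{EF14}. The role of outliers whose side cannot be inferred is also made explicit by \citet{HR26}, who place them with the help of a predicted matching and obtain $1$-consistency and $3$-robustness. \citet{GKRSV26} achieve utilitarian distortion $2$ on the line by adding approval sets and the distances between items to the rankings. All of these algorithms use information from every agent on at least one side.

Tradeoffs between information and distortion have been studied for maximum-weight matching, with value queries \citep{ABFV22} and with truncated rankings \citep{AZ17}. In metric voting, a constant number of sampled voters can give constant expected distortion \citep{FGMP19}. Finally, restricting attention to geometrically spaced indices is a standard device for ordered objectives; see, e.g., \citet{CS19}.

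\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$, and $(a,b]=\{a+1,\dots,b\}$ for integer indices $a\le b$. An instance consists of $n\ge2$ takers and $n$ givers at distinct points of $\mathbb R$. We call both \emph{agents} and identify them with their locations. Each agent has a strict ranking of the other side by non-decreasing distance, with ties broken arbitrarily.

In a perfect matching $M$, the \emph{cost} of a giver $z$ is its distance to its taker $M(z)$. For $k\in[n]$, let $\SC_k(M)$ be the sum of the $k$ largest costs, and let $\OPT_k=\min_M\SC_k(M)$. The distortion of an algorithm for $\SC_k$ is the supremum over instances of $\SC_k(M)/\OPT_k$, where $M$ is its output. For a randomized algorithm we take the expectation of the numerator.

A \emph{query} reveals the whole ranking of one agent, and queries may be adaptive. In the \emph{one-sided setting} the rankings of all takers are known in advance. In the \emph{zero-knowledge setting} no ranking is. We count queries in the worst case over instances, and in expectation over any random choices.

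We use $\rho\ge1$ and $D\in[1,3)$ interchangeably through \eqref{eq:N}, and set $\delta=\frac{\rho-1}{\rho+1}$. Then
\begin{equation}\label{eq:delta}
D=1+2\delta,\qquad\text{and}\qquad b\le\rho a\iff b-a\le\delta(a+b).
\end{equation}

\subsection{The sorted matching}
Let $M^*$ match the $i$th giver from the left to the $i$th taker from the left, for every $i$.

\begin{theorem}[{\citealp[Theorem 2.1]{FGLRV25}}]\label{thm:sorted}
$\SC_k(M^*)=\OPT_k$ for every $k\in[n]$.
\end{theorem}

By continuity, this remains true if some locations coincide. It also implies that re-matching any subset of the pairs of a matching in sorted order does not increase $\SC_k$. Indeed, $\SC_k$ is the maximum over $j$ of the sum of the $j$ largest costs inside the subset and the $k-j$ largest costs outside it.

\subsection{What two rankings reveal}\label{sec:structure}
We use two elementary facts throughout. First, an agent's last choice is an \emph{extreme} (leftmost or rightmost) agent of the other side. Second, if $y<z$, then an agent who prefers $y$ to $z$ lies weakly to the left of $(y+z)/2$, and one who prefers $z$ lies weakly to its right. In particular, when two agents disagree on a pair, the left agent prefers the left member of the pair.

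Fix two takers $\ell<r$, not necessarily extreme. A giver $z$ \emph{dominates} a giver $y$ if both $\ell$ and $r$ prefer $z$ to $y$. A giver is \emph{ambiguous} if it is dominated by some giver, and $\ell$ and $r$ agree on every pair that contains it.

\begin{lemma}\label{lem:side}
If $z$ dominates $y$, then either $y<\min\{\ell,z\}$ or $y>\max\{r,z\}$. We say that $y$ has \emph{side} $\sL$ or $\sR$, respectively. If $y$ is dominated but not ambiguous, its side can be computed from the rankings of $\ell$ and $r$.
\end{lemma}
\begin{proof}
If $y<z$, then $\ell\ge(y+z)/2>y$. If $y>z$, then $r\le(y+z)/2<y$. Now suppose that $\ell$ and $r$ disagree on a pair $\{y,z'\}$. If $\ell$ prefers $y$, then $y<z'$ and $r\ge(y+z')/2>y$, so the side of $y$ is $\sL$. Otherwise it is $\sR$, by symmetry.
\end{proof}

A query to a dominated giver reveals its side, which is $\sL$ exactly when it prefers $\ell$ to $r$.

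Let $y_1,\dots,y_m$ be the ambiguous givers, listed from the \emph{least} to the most preferred, and let $\sigma_i$ be the side of $y_i$. Let $T_i$ consist of $y_i$ and the givers that dominate it. These sets satisfy $T_{i+1}\subseteq T_i\setminus\{y_i\}$. A giver outside $T_i$ is dominated by $y_i$, and hence by every member of $T_i$. By Lemma~\ref{lem:side}, the members of $T_i$ are therefore consecutive in the true order of the givers, with $y_i$ at the end indicated by $\sigma_i$. The first choice of $\ell$ is not dominated, so it is not ambiguous and it belongs to every $T_i$.

A \emph{guess} is a vector $\hs\in\{\sL,\sR\}^m$. We call the index $i$, and the giver $y_i$, \emph{wrong} if $\hs_i\ne\sigma_i$. Let $\pi(\hs)$ be the order obtained from the true order by moving each wrong $y_i$ to the opposite end of $T_i$. Such a move keeps every $T_j$ consecutive, with $y_j$ at one of its ends, and it reverses exactly the pairs $\{y_i,z\}$ with $z\in T_i\setminus\{y_i\}$. The moves can thus be made in any order, and $\pi(\sigma)$ is the true order.

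\begin{lemma}\label{lem:order}
The order $\pi(\hs)$ can be computed from $\hs$ and the rankings of $\ell$ and $r$.
\end{lemma}
\begin{proof}
A pair on which $\ell$ and $r$ disagree is never reversed, and the member preferred by $\ell$ comes first. In any other pair, one member $y$ is dominated by the other. If $y=y_i$, it comes first exactly when $\hs_i=\sL$. If $y$ is not ambiguous, it comes first exactly when its side is $\sL$, and this side is known by Lemma~\ref{lem:side}.
\end{proof}

We write $M(\hs)$ for the matching that assigns the $i$th giver of $\pi(\hs)$ to the $i$th taker from the left.

Now suppose that $\ell$ and $r$ are the extreme takers. Let $W=r-\ell$, and let $f_i$ be the distance from $y_i$ to the segment $[\ell,r]$. The cost of $y_i$ in any matching lies between $f_i$ and $f_i+W$. An index $c\in[m-1]$ is a \emph{switch} if $\sigma_c\neq\sigma_{c+1}$. The switches cut $[m]$ into \emph{blocks}, on each of which $\sigma$ is constant.

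\begin{lemma}\label{lem:switch}
Let $\ell$ and $r$ be the extreme takers, and let $m\ge1$. Then $f_c\ge f_{c+1}$ for all $c\in[m-1]$, and $f_c\ge f_{c+1}+W$ if $c$ is a switch. Consequently, if $\kappa=\min\{k,m\}$ and $\Lambda$ is the sum of all switches smaller than $\kappa$, then
\[
\OPT_k\ \ge\ \sum_{i\le\kappa}f_i\ \ge\ W\Lambda+\kappa f_\kappa .
\]
\end{lemma}
\begin{proof}
The extreme taker nearest to $y_c$ is at distance $f_c$ from it and prefers $y_{c+1}$. Its distance to $y_{c+1}$ is $f_{c+1}+W$ if $c$ is a switch, and $f_{c+1}$ otherwise. For the last inequality, note that a switch $c$ adds $W$ to each of $f_1,\dots,f_c$.
\end{proof}

\section{One-sided setting: The optimal tradeoff}
We treat the slightly more general problem of achieving distortion $D$ for all $k\le K$, where $K\in[n]$ is given. We begin with the lower bound, which covers both settings, and then present an algorithm that matches it.

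\subsection{Query lower bound for deterministic algorithms}\label{sec:lower}
For $1\le m<n$, partition the givers into $Y=\{y_1,\dots,y_m\}$ and a set $C$, and the takers into $X=\{x_1,\dots,x_m\}$ and a set $E$. In the \emph{base instance} they appear in the order
\[
y_1<\dots<y_m<E<C<x_m<\dots<x_1,
\]
and the groups $Y,E,C,X$ lie within distance $\eta^2$ of the points $-1-\eta$, $0$, $1$, $2+\eta$, respectively, for a small $\eta>0$. Every taker ranks $C$ first, followed by $y_m\succ\dots\succ y_1$. Every giver ranks $E$ first, followed by $x_m\succ\dots\succ x_1$. Call the resulting profile $P_m$. It is invariant under reflecting the line and exchanging takers with givers.

The \emph{shrunken instance} is the base instance scaled by $\eta^2$, so that all agents are near $0$. None of the rankings in the instances below depends on $\eta$ once it is small enough, so we compute all costs in the limit $\eta\to0$.

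\begin{lemma}\label{lem:hide}
Let $0\le a<b\le m$, let $s=b-a$, and let $b+s\le k\le n$. There is an instance $I(a,b)$ in which every agent other than $y_{a+1},\dots,y_b$ has its ranking from $P_m$, and every matching $M$ satisfies
\[
\frac{\SC_k(M)}{\OPT_k}=1+\frac{2u}{a+b},
\]
where $u$ is the number of givers among $y_{a+1},\dots,y_b$ that $M$ does not match into $\{x_1,\dots,x_s\}$.
\end{lemma}
\begin{proof}
Start from the shrunken instance. Translate $x_1,\dots,x_s$ by $1$, translate $y_1,\dots,y_a$ by $-2-2\eta$, and move each $y_i$ with $i\in(a,b]$ to $2+\eta-y_i$. Every taker, whether near $0$ or near $1$, prefers the givers near $0$ to those near $2+\eta$, and these to the givers near $-2-2\eta$. Its order within each of the three groups is unchanged. The givers that were not moved to the right also keep their rankings.

A giver near $-2$ costs $2$, and a giver near $0$ costs $0$, plus $1$ in either case if it is matched into $\{x_1,\dots,x_s\}$. Exactly $u$ givers pay this extra unit. A giver near $2$ costs $1$, plus $1$ if it is \emph{not} matched into that set. The total cost is thus $2a+s+2u=a+b+2u$. At most $b+s\le k$ costs are nonzero, so the total equals $\SC_k(M)$. The optimum has $u=0$.
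\end{proof}

\begin{theorem}\label{thm:lower}
Let $D\in[1,3)$, $K\in[n]$ and $N=N(K,D)$. A deterministic algorithm with distortion at most $D$ for both $\SC_1$ and $\SC_K$ makes at least $N-1$ queries in the one-sided setting, and at least $2N-2$ queries in the zero-knowledge setting.
\end{theorem}
\begin{proof}
Assume $N\ge2$, and let $m=p_{N-1}<p_N\le n$. Answer all queries according to $P_m$, and let $M$ be the output. We first show that $M$ matches no giver of $Y$ to any of $x_1,\dots,x_{\min\{m,n-m\}}$.

If $m\le n/2$, consider the base instance. The sorted matching has no pair between $Y$ and $X$, so $\OPT_1=1$, while such a pair costs $3>D$. If $m>n/2$, then $\rho m<p_N\le n<2m$, so $\rho<2$ and $D<2$. In the shrunken instance, translate $Y$ by $-1$ and $x_1,\dots,x_{n-m}$ by $1$. The profile is still $P_m$ and $\OPT_1=1$, while a pair between the two translated groups costs $2>D$. This proves the claim.

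Now fix $j\in[N-1]$, and let $a=p_{j-1}$, $b=p_j$ and $s=b-a$. The gaps $p_{i+1}-p_i=\lfloor(\rho-1)p_i\rfloor+1$ are non-decreasing in $i$. Hence $b+s\le p_{j+1}\le K$ and $s\le p_N-p_{N-1}\le n-m$. Clearly also $s\le m$. If none of $y_{a+1},\dots,y_b$ is queried, the algorithm returns $M$ on $I(a,b)$ as well, and $u=s$ by the claim. By Lemma~\ref{lem:hide}, its distortion for $\SC_K$ is then at least $1+2\frac{b-a}{a+b}$. This exceeds $D$ by \eqref{eq:delta}, because $b>\rho a$.

The algorithm therefore queries a giver in each of $N-1$ disjoint sets. In the zero-knowledge setting, the symmetry of $P_m$ shows that the same execution also queries $N-1$ takers.
\end{proof}

\subsection{The algorithm}\label{sec:alg}
Our algorithm, \Probe, takes $K$ and $D$ as parameters and has three steps.

\medskip\noindent
{\bf Step 1: Finding the rankings of the extreme takers.}\\
Choose two distinct takers $x,x'$ who disagree on as many pairs as possible, and orient the line so that $x<x'$. We claim that they have the same rankings as the extreme takers $\ell$ and $r$, respectively.

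Whenever two takers disagree on a pair, $\ell$ sides with the left one and $r$ with the right one, so $\ell$ and $r$ disagree as well. By maximality, $x$ and $x'$ disagree on exactly the same pairs as $\ell$ and $r$. On these pairs $x$ sides with $\ell$ and $x'$ with $r$, and on all other pairs the takers are unanimous. This proves the claim, so we can compute $y_1,\dots,y_m$ with respect to $\ell$ and $r$.

\medskip\noindent
{\bf Step 2: Probing and ordering the givers.}\\
Let $Q=\{p_j:1\le p_j\le\min\{K,m\}\}$, and query $y_p$ for every $p\in Q$. Every other ambiguous giver copies the side of the last queried giver before it in the list:
\begin{equation}\label{eq:copy}
\hs_i=\sigma_p,\qquad\text{where }p=\max\,(Q\cap[i]).
\end{equation}
Compute $\pi(\hs)$ using Lemma~\ref{lem:order}.

\medskip\noindent
{\bf Step 3: Ordering the takers and matching.}\\
If $m\ge1$, then $y_1$ has been queried. It lies outside $[\ell,r]$, so its ranking gives the true order of the takers.

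If $m=0$, the true order of the givers is known. As in \citet{FGLRV25}, we then query the leftmost giver $z$ and the rightmost giver $z'$. The takers who prefer $z$ to $z'$ lie to the left of the other takers and of $z'$, so the ranking of $z'$ sorts them. Likewise, the ranking of $z$ sorts the others.

In both cases we return $M(\hs)$, which is $M^*$ when $m=0$.

\subsection{Analysis of \Probe}
\begin{theorem}\label{thm:upper}
Let $D\in[1,3)$ and $K\in[n]$. In the one-sided setting, \Probe{} makes at most $\max\{N(K,D),2\}$ queries and has distortion at most $D$ for $\SC_k$, for every $k\le K$.
\end{theorem}

The number of queries is clear from the description. Call a set $Q\subseteq[m]$ \emph{$\rho$-dense up to $\kappa$} if for every $i\in[\kappa]$ there is $p\in Q$ with $p\le i\le\rho p$. The set used in Step~2 is $\rho$-dense up to $\min\{K,m\}$, since $p_j\le i<p_{j+1}$ implies $i\le\rho p_j$. Theorem~\ref{thm:upper} therefore follows from the next statement, which we also use in later sections.

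\begin{theorem}\label{thm:dense}
Let $\ell$ and $r$ be the extreme takers, let $m\ge1$ and $k\in[n]$, and put $\kappa=\min\{k,m\}$. If $Q$ is $\rho$-dense up to $\kappa$ and $\hs$ is given by \eqref{eq:copy}, then $\SC_k(M(\hs))\le(1+2\delta)\OPT_k$.
\end{theorem}

We work under these assumptions for the rest of the section. The first lemma locates the wrong guesses.

\begin{lemma}\label{lem:prefix}
The wrong indices of a block $(a,c]$ form a prefix of the block, which is empty if $a=0$. Every wrong index $i\le\kappa$ of this block satisfies $i\le\rho a$.
\end{lemma}
\begin{proof}
The indices of the block that precede all members of $Q$ in the block receive a common guess, and the remaining indices are guessed correctly. The first block has no wrong index because $1\in Q$. If $i\le\kappa$ is wrong, then $p=\max(Q\cap[i])$ is at most $a$, and density gives $i\le\rho p\le\rho a$.
\end{proof}

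Our first bound on the damage shows that errors in opposite directions do not add up.

\begin{lemma}\label{lem:count}
Suppose that an arbitrary guess $\sigma'$ has at most $\mu$ wrong indices of true side $\sL$, and at most $\mu$ wrong indices of true side $\sR$. Then $\SC_k(M(\sigma'))\le\OPT_k+2W\mu$.
\end{lemma}
\begin{proof}
Let $M=M(\sigma')$, and let $w_t$ be the distance between the $t$th and the $(t+1)$st taker from the left. Let $F_t$ and $F'_t$ be the sets of the first $t$ givers in the true order and in $\pi(\sigma')$, respectively. By the triangle inequality,
\[
\SC_k(M)-\SC_k(M^*)\le\sum_z|M(z)-M^*(z)|=\sum_{t=1}^{n-1}w_t\bigl(|F_t\setminus F'_t|+|F'_t\setminus F_t|\bigr).
\]
The two set differences have equal size and the $w_t$ sum to $W$. It thus suffices to bound one of the two differences by $\mu$, for each $t$.

The two orders agree on the set $G$ of givers that are not wrong, so one of $F_t\cap G$ and $F'_t\cap G$ contains the other. Suppose that $F_t\cap G\subseteq F'_t$. Then every $y\in F_t\setminus F'_t$ is wrong. Let $z_0\in G$ be the first choice of $\ell$. If $y$ had true side $\sR$, it would follow $z_0$ in the true order and precede it in $\pi(\sigma')$. Then $y\in F_t$ would imply $z_0\in F_t$, hence $z_0\in F'_t$, and hence $y\in F'_t$, a contradiction. So all members of $F_t\setminus F'_t$ are wrong and have true side $\sL$.

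If instead $F'_t\cap G\subseteq F_t$, the same argument shows that all members of $F'_t\setminus F_t$ are wrong and have true side $\sR$.
\end{proof}

The second bound is better for givers that are close to the takers. It also shows that errors beyond index $k$ are free. For $0\le t\le m$, define
\[
M_t=M(\hs_1,\dots,\hs_t,\sigma_{t+1},\dots,\sigma_m).
\]
Thus $M_0=M^*$ and $M_m=M(\hs)$, and $M_i=M_{i-1}$ unless $i$ is wrong.

\begin{lemma}\label{lem:reflect}
Let $i$ be a wrong index. Then $\SC_k(M_i)\le\SC_k(M_{i-1})+2\min\{f_i,W\}$. If $i>k$, then $\SC_k(M_i)\le\SC_k(M_{i-1})$.
\end{lemma}
\begin{proof}
By symmetry, assume that $\sigma_i=\sL$ and $\ell=0$, so that $y_i=-f_i$. Let $\SC'_k$ denote the cost after $y_i$ is reflected to the point $+f_i$. The reflection decreases its distance to a taker $x\in[0,W]$ by $2\min\{f_i,x\}$. Hence, for every matching,
\begin{equation}\label{eq:reflect}
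\SC'_k\ \le\ \SC_k\ \le\ \SC'_k+2\min\{f_i,W\}.
\end{equation}
Since $\ell$ prefers the other members of $T_i$ to $y_i$, they lie in $[-f_i,f_i]$. So $y_i$ is weakly rightmost in $T_i$ after the reflection. The matchings $M_i$ and $M_{i-1}$ agree outside $T_i$, and $M_i$ matches $T_i$ in the sorted order of the reflected instance. By Theorem~\ref{thm:sorted} and \eqref{eq:reflect},
\[
\SC'_k(M_i)\le\SC'_k(M_{i-1})\le\SC_k(M_{i-1}).
\]
Applying \eqref{eq:reflect} to $M_i$ proves the first claim.

For the second claim, we show that in the original instance every $y_h$ with $h<i$ costs at least as much as $y_i$ under $M_i$. If $h$ is in an earlier block, then $f_h\ge f_i+W$ by Lemma~\ref{lem:switch}. If $h$ is in the same block, then it is wrong too, by Lemma~\ref{lem:prefix}. In that case $y_h<y_i<\ell$, while $y_h$ is placed at the right end of $T_h$ and so receives a taker to the right of $M_i(y_i)$.

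If $i>k$, the value $\SC_k(M_i)$ is therefore attained by a set of $k$ givers that avoids $y_i$. The reflection does not affect this set, so $\SC_k(M_i)\le\SC'_k(M_i)\le\SC_k(M_{i-1})$.
\end{proof}

We now apply Lemma~\ref{lem:count} up to a suitable index in the last relevant block, and Lemma~\ref{lem:reflect} beyond it.

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
By Lemma~\ref{lem:reflect}, $\SC_k(M_m)\le\SC_k(M_\kappa)$. If no switch is smaller than $\kappa$, then $M_\kappa=M^*$ and we are done. Otherwise, let $a$ be the largest such switch and let $\Lambda$ be the sum of all of them. By symmetry, assume that $\sigma_{a+1}=\dots=\sigma_\kappa=\sL$. Let $(a,b]$ be the possibly empty set of wrong indices in $(a,\kappa]$. Let $e_\sL$ and $e_\sR$ count the wrong indices in $[a]$ of true side $\sL$ and $\sR$, and put $\mu=\max\{e_\sL,e_\sR\}$.

By Lemma~\ref{lem:prefix} and \eqref{eq:delta}, a block $(a',c']\subseteq[a]$ has at most $\delta(a'+c')$ wrong indices. Each switch borders exactly one block of each side, and the $\sL$-block bordered by $a$ lies outside $[a]$. Hence $e_\sR\le\delta\Lambda$ and $e_\sL\le\delta(\Lambda-a)$. Moreover, $v-a\le\delta(a+v)$ for all $v\in(a,b]$. It follows that
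\begin{equation}\label{eq:budget}
\mu\le\delta\Lambda,\qquad\text{and}\qquad e_\sL+v-a\le\delta(\Lambda+v)\quad\text{for all }v\in(a,b].
\end{equation}

Let $t=\min\{b,\ a+\mu-e_\sL\}$. The guess that defines $M_t$ has at most $\mu$ wrong indices of each side. Applying Lemma~\ref{lem:count} to $M_t$, and Lemma~\ref{lem:reflect} to the indices in $(t,b]$, we get
\[
\SC_k(M_\kappa)-\OPT_k\ \le\ 2W\mu+2\sum_{i\in(t,b]}\min\{f_i,W\}\ =\ 2\int_0^W\Bigl(\mu+\bigl(v(\theta)-t\bigr)_+\Bigr)\,d\theta .
\]
Here $v(\theta)$ is the largest $i\in(a,b]$ with $f_i>\theta$, or $0$ if there is none, and the equality uses that the $f_i$ are non-increasing.

The integrand is at most $\delta(\Lambda+v(\theta))$. If $v(\theta)\le t$, this follows from the first part of \eqref{eq:budget}. If $v(\theta)>t$, then $t<b$, so $t=a+\mu-e_\sL$. The integrand then equals $e_\sL+v(\theta)-a$, and the second part of \eqref{eq:budget} applies. Finally,
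\[
\int_0^W\bigl(\Lambda+v(\theta)\bigr)\,d\theta\ \le\ W\Lambda+af_{a+1}+\sum_{i\in(a,b]}f_i\ \le\ \sum_{i\le b}f_i\ \le\ \OPT_k,
\]
where we used $\sum_{i\le a}f_i\ge W\Lambda+af_{a+1}$, which follows from Lemma~\ref{lem:switch}. Thus $\SC_k(M_\kappa)\le(1+2\delta)\OPT_k$.
\end{proof}

\begin{corollary}\label{cor:tanh}
Fix $c>0$. In the one-sided setting, the best distortion that a deterministic algorithm with at most $c\ln n$ queries can guarantee for all $k\in[n]$ simultaneously tends to $1+2\tanh\frac1{2c}$ as $n\to\infty$.
\end{corollary}
\begin{proof}
For $\rho>1$ and $j\ge1$ we have $\rho^{j-1}\le p_j\le\frac{\rho^j-1}{\rho-1}$, so $N(n,D)=\frac{\ln n}{\ln\rho}+O_D(1)$. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, for large $n$, distortion $D$ is achievable if $\ln\rho>1/c$ and is not if $\ln\rho<1/c$. It remains to note that $D=1+2\tanh(\frac12\ln\rho)$.
\end{proof}

\section{Zero-knowledge setting: Probing both sides}
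Without prior information, the algorithm may be unable to tell which side contains the agents it is misplacing, as the profile $P_m$ shows. We prove that a constant number of queries either resolves this question or makes it safe to probe both sides. Recall that Lemmas~\ref{lem:side} and~\ref{lem:order} do not require $\ell$ and $r$ to be extreme. Step~2 can thus be run from any two agents of one side whose rankings and relative order are known. It produces an order of the other side.

\begin{theorem}\label{thm:zero}
Let $D\in[1,3)$, $K\in[n]$ and $N=N(K,D)$. In the zero-knowledge setting, there is a deterministic algorithm that makes at most $\max\{2N+3,N+6\}$ queries and has distortion at most $D$ for $\SC_k$, for every $k\le K$.
\end{theorem}
\begin{proof}
Query an arbitrary taker, then its last choice $y$, and then the last choice $x$ of $y$. Also query the first choice $x'$ of $y$ and the first choice $y'$ of $x$. This takes at most five queries. In each case below, the output is the matching $M(\hs)$ obtained by running Step~2 from the two extreme agents of some side. The distortion bound then follows from Theorem~\ref{thm:dense}, with the roles of takers and givers exchanged if necessary, or is trivial if $m=0$.

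\medskip\noindent
{\bf Case 1 [Two queried agents of the same side have different last choices]:}
We now know both extreme agents of some side. Moreover, one of them has been queried together with its first and last choices. Indeed, if two queried takers have different last choices, this agent is $y$. Otherwise the last choice of $x$ is $y$, and this agent is $x$. Query the other extreme agent, for a total of at most six queries. Renaming the sides if necessary, we hold the rankings of the extreme takers $\ell<r$.

Suppose that some giver is dominated. We run Step~2 from $\ell$ and $r$. The ranking of any dominated giver reveals the true order of the takers. If $m\ge1$, Step~2 has queried such a giver. If $m=0$, Step~2 made no query, and we query one. This takes at most $N$ further queries.

Suppose that no giver is dominated. Then $\ell$ and $r$ disagree on every pair, so their rankings are the true order of the givers and its reverse. The extreme givers are the first and last choices of either taker, and have already been queried. We run Step~2 from these two givers, with at most $N$ further queries, and match the resulting order of the takers to the true order of the givers.

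\medskip\noindent
{\bf Case 2 [Both $x$ and $x'$ rank $y$ last, and both $y$ and $y'$ rank $x$ last]:}
Choose coordinates so that $y=0$ and $x=1$. Then $y$ is the leftmost giver and $x$ is the rightmost taker, so $x'<x$ and $y<y'$. Run Step~2 from $(x',x)$ to order the givers, run it from $(y,y')$ to order the takers, and match according to the two orders. The first ambiguous agent is $y$ in the first run and $x$ in the second, and both have already been queried. The total number of queries is thus at most $5+2(N-1)$.

We claim that either no taker other than $x'$ lies to the left of $y$, or no giver other than $y'$ lies to the right of $x$. Suppose instead that there are a taker $\bar x<0$ with $\bar x\ne x'$ and a giver $\bar y>1$ with $\bar y\ne y'$. Since $x'$ prefers $\bar y$ to $y$, and $y$ prefers $x'$ to $\bar x$, we have
\[
\bar y/2\le x'\le-\bar x .
\]
Since $x$ prefers $y'$ to $\bar y$, and $y'$ prefers $\bar x$ to $x$, we have
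\[
2-\bar y\le y'\le(1+\bar x)/2 .
\]
Together these give $2\bar y\ge3-\bar x\ge3+\bar y/2$, so $\bar y\ge2$. But $\bar y\le2x'<2$, a contradiction.

By symmetry, assume that no taker other than $x'$ lies to the left of $y$. As $x'$ is a nearest taker to $y$, it is then the leftmost taker. So the first run starts from the two extreme takers. In the second run, $x'$ is not dominated, so every ambiguous taker lies to the right of $y$ and has side $\sR$. All guesses of that run are correct, and it returns the true order of the takers. The output is therefore the matching $M(\hs)$ of the first run. The algorithm does not need to know which alternative of the claim holds.
\end{proof}

\begin{corollary}\label{cor:seven}
With seven queries in the zero-knowledge setting, or two in the one-sided setting, one can deterministically compute a matching $M$ with $\SC_k(M)\le\bigl(3-\frac4{k+1}\bigr)\OPT_k$ for every $k\in[n]$.
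\end{corollary}
\begin{proof}
Run the algorithms above with $K=n$ and $\rho=n$, so that $N=1$. If $m=0$, the output is optimal. Otherwise $Q=\{1\}$, which is $k$-dense up to $\min\{k,m\}$ for every $k$. Apply Theorem~\ref{thm:dense} with $\rho=k$.
\end{proof}

\section{A single objective: The threshold of $3/2$}
In this section the algorithm is given $k$ and is evaluated only on $\SC_k$. The utilitarian cost is the case $k=n$.

\subsection{Query lower bound for randomized algorithms}
\begin{theorem}\label{thm:random}
Let $k\in[n]$, and consider a possibly randomized algorithm in either setting.
\begin{enumerate}
\item[(a)] If its distortion for $\SC_k$ is at most $3/2-\gamma$, where $\gamma\in(0,1/2)$, then it makes $\Omega_\gamma(\log k)$ queries.
\item[(b)] If its distortion for $\SC_k$ is at most $1+\varepsilon$, where $2/k\le\varepsilon\le1/12$, then it makes at least $\frac{\log_2(\varepsilon k)}{16\varepsilon}$ queries.
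\end{enumerate}
\end{theorem}
\begin{proof}
Write the distortion bound as $1+\varepsilon$ in both parts. Run the algorithm on $P_{n-1}$, and let $M$ be its random output. Take positive integers $a,s,J$ with $a+(J+1)s\le k$, and split the \emph{window} $(a,a+Js]$ into $J$ consecutive intervals of $s$ indices. Let $\chi_j$ indicate that some giver of the $j$th interval is queried. Let $u_j\le s$ be the number of givers of that interval that $M$ does not match into $\{x_1,\dots,x_s\}$. These $s$ takers are shared among all the intervals, so $\sum_ju_j\ge(J-1)s$.

Consider the instance of Lemma~\ref{lem:hide} for the $j$th interval. With the same random choices, the algorithm returns $M$ on it whenever $\chi_j=0$. Hence
\[
2\,\mathbb E[(1-\chi_j)u_j]\le\varepsilon\bigl(2a+(2j-1)s\bigr).
\]
Summing over $j$ and using $(1-\chi_j)u_j\ge u_j-s\chi_j$, we find that the expected number of queries in the window is at least
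\begin{equation}\label{eq:window}
J-1-\varepsilon J\Bigl(\frac as+\frac J2\Bigr).
\end{equation}

For (a), we have $\varepsilon=1/2-\gamma$. Take $J=2$ and $s=\lambda a$, where $\lambda=\lceil1/\gamma\rceil$. Then \eqref{eq:window} equals $2\gamma-2\varepsilon/\lambda\ge\gamma$. The values $a=(2\lambda+1)^i$ with $(3\lambda+1)a\le k$ give $\Omega_\gamma(\log k)$ disjoint windows.

For (b), take $J=\lfloor\frac1{3\varepsilon}\rfloor$ and $a=Js$. We have $J\ge\max\{4,\frac1{4\varepsilon}\}$ and $2J+1\le1/\varepsilon$. So \eqref{eq:window} is at least $J/2-1\ge J/4\ge\frac1{16\varepsilon}$. The values $s=2^i\le\varepsilon k$ give at least $\log_2(\varepsilon k)$ disjoint windows.
\end{proof}

Part (b) is tight up to a constant factor in both settings. For $D=1+\varepsilon$ we have $\rho\ge1+\varepsilon$. Since $p_j\ge j$ and $p_{j+1}>\rho p_j$, we get $N(k,D)\le\lceil1/\varepsilon\rceil+\log_{1+\varepsilon}(\varepsilon k)$. The algorithms of Theorems~\ref{thm:upper} and~\ref{thm:zero} thus make $O(\varepsilon^{-1}\log(\varepsilon k))$ queries.

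\subsection{Hedging with a constant number of queries}
We now show that the constant $3/2$ in part (a) is the right one.

\begin{theorem}\label{thm:hedge}
For every $k\in[n]$ and every integer $g\ge2$, there is a deterministic algorithm in the one-sided setting that makes $O(g\log g)$ queries and has distortion at most $3/2+15/g$ for $\SC_k$.
\end{theorem}

The algorithm leaves a long stretch of the ambiguous givers unqueried. It offers them the takers on the right in a special priority order, designed to serve any hidden set of $\sR$-givers reasonably well.

\begin{lemma}\label{lem:priority}
For every positive integer $L$, there is an order of $[L]$ with the following property. Let $S\subseteq[L]$ be nonempty and consist of $\nu$ maximal intervals, the last of which is $(a,b]$. If $V$ is the set of the first $|S|$ elements in the order, then $|S\setminus V|\le\frac{a+b}4+2\nu$.
\end{lemma}
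\begin{proof}
Consider the sequence $1,4,3,8,5,12,\dots$, whose $j$th term is $j$ for odd $j$ and $2j$ for even $j$. List its terms that belong to $[L]$, followed by the rest of $[L]$. Let $s=|S|$. Within $[L]$, the set $V$ contains all odd numbers up to $s$ and all multiples of $4$ up to $2s$.

Let $\alpha$ and $\alpha'$ be the numbers of elements of $S$ that exceed $s$ and $2s$, respectively. Counting odd numbers and multiples of $4$ in each interval of $S$ gives
\[
|S\cap V|\ge\frac{s-\alpha}2+\frac{s-\alpha'}4-2\nu,\qquad\text{so}\qquad|S\setminus V|\le\frac{s+2\alpha+\alpha'}4+2\nu .
\]
We have $b\ge s+\alpha$ and $a\ge b-s$. If $\alpha'=0$, this gives $a\ge\alpha$. If $\alpha'>0$, then $b\ge2s+\alpha'$, so $a\ge s+\alpha'\ge\alpha+\alpha'$. In both cases $a+b\ge s+2\alpha+\alpha'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hedge}]
Perform Step~1 of \Probe. Let $\kappa=\min\{k,m\}$ and $\rho=1+1/g$, so that $1+2\delta\le1+1/g$. If $\kappa<g^2$, then \Probe{} with $K=k$ and this $\rho$ makes $O(g\log g)$ queries, and we are done. Otherwise, let $h=\lfloor\kappa/g\rfloor$, so that $g\le h<\kappa$.

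\medskip\noindent
{\bf The algorithm.}
Query the ambiguous givers with indices in
\[
Q=[g]\cup\{h+1,\kappa\}\cup\{p_j:h<p_j\le\kappa\}.
\]
Since $\kappa/(h+1)<g$, we have $|Q|=O(g\log g)$. The queries reveal the true order of the takers. Reflecting and translating the line if necessary, assume that $\sigma_\kappa=\sL$ and $\ell=0$.

Let $H=\{y_{g+1},\dots,y_h\}$. Let $\sigma^\circ$ be the guess that \eqref{eq:copy} would produce from the set $Q\cup[h]$, and put $M^\circ=M(\sigma^\circ)$. This set is $\rho$-dense up to $\kappa$, so Theorem~\ref{thm:dense} gives
\begin{equation}\label{eq:oracle}
\SC_k(M^\circ)\le(1+1/g)\,\OPT_k .
\end{equation}
The algorithm does not know the sides of the givers in $H$, but it can compute the restriction of $\pi(\sigma^\circ)$ to all other givers. It inserts $H$ into this order immediately to the right of $T_\kappa$. Within $H$ it identifies $y_{g+i}$ with $i$, and uses the order of Lemma~\ref{lem:priority} \emph{from right to left}. Call the resulting order $\pi$. The output $M$ matches $\pi$ to the true order of the takers.

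\medskip\noindent
{\bf Few givers are misplaced.}
Let $\Lambda$ be the sum of the switches smaller than $\kappa$. Let $R$ be the set of givers outside $T_\kappa$ whose side is $\sR$. These lie to the right of $r=W$. Every other giver is either negative or in $T_\kappa\subseteq[-f_\kappa,f_\kappa]$, so it lies weakly to the left of $f_\kappa$. Let $Z$ be the set of the last $|R|$ givers in $\pi$. We claim that
\begin{equation}\label{eq:misplaced}
|R\setminus Z|\le\Bigl(\frac14+\frac3g\Bigr)\Lambda .
\end{equation}

Let $S=R\cap H$, and let $V$ be the set of the last $|S|$ members of $H$ in $\pi$. Suppose that $S\ne\varnothing$, and take $a,b,\nu$ as in Lemma~\ref{lem:priority}. Because $\sigma_\kappa=\sL$, each maximal interval of $S$ lies in its own $\sR$-block, and this block ends at a switch strictly between $g$ and $\kappa$. Hence $\nu\le\Lambda/g$. The last of these switches is at least $g+b$, and if $a>0$, then $g+a$ is a different switch. Hence $a+b\le\Lambda$. We obtain $|S\setminus V|\le\Lambda/4+2\Lambda/g$, which also holds if $S=\varnothing$.

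Let $\hat R$ be the set of givers that follow $T_\kappa\cup H$ in $\pi$. It differs from $R\setminus H$ only in givers with index below $\kappa$ that are wrong in $\sigma^\circ$. By Lemma~\ref{lem:prefix}, the block that follows a switch $c$ contains at most $c/g$ of them, so there are at most $\Lambda/g$ in total. The set $\hat R\cup V$ is a suffix of $\pi$, and its size exceeds $|Z|$ by at most $|\hat R\setminus R|$. Therefore
\[
|R\setminus Z|\ \le\ |S\setminus V|+|(R\setminus H)\setminus\hat R|+|\hat R\setminus R|\ \le\ |S\setminus V|+\Lambda/g,
\]
which proves \eqref{eq:misplaced}.

\medskip\noindent
{\bf Bounding the cost.}
Let $\tau$ be the $k$th largest cost in $M^\circ$, and let $\phi_z(\theta)=(|z-\theta|-\tau)_+$. Every matching $M'$ satisfies $\SC_k(M')\le k\tau+\sum_z\phi_z(M'(z))$, with equality for $M^\circ$; this is the usual threshold form of the $k$-centrum cost \citep{OT03}. Let $U_\theta$ and $U^\circ_\theta$ be the sets of givers that $M$ and $M^\circ$ match to takers to the right of $\theta$. Then
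\[
\SC_k(M)-\SC_k(M^\circ)\le\int_0^W\Delta(\theta)\,d\theta,\qquad\text{where}\quad\Delta(\theta)=\sum_{z\in U_\theta}\phi'_z(\theta)-\sum_{z\in U^\circ_\theta}\phi'_z(\theta).
\]

The sets $U_\theta$ and $U^\circ_\theta$ are suffixes of equal size in two orders that agree outside $H$. One of their two set differences is thus contained in $H$, and so both have size at most $h$. Since $|\phi'_z|\le1$, we get $\Delta(\theta)\le2h$ almost everywhere.

Now let $f_\kappa+\tau<\theta<W-\tau$. Then $\phi'_z(\theta)=-1$ for $z\in R$, and $\phi'_z(\theta)=1$ for all other givers. Hence
\[
\Delta(\theta)=2\bigl(|U^\circ_\theta\cap R|-|U_\theta\cap R|\bigr)\le2\min\bigl\{|R\setminus U_\theta|,\ |U_\theta\setminus R|\bigr\}\le2|R\setminus Z| .
\]
For the last inequality, use the first term of the minimum if $U_\theta\supseteq Z$. Otherwise $U_\theta\subseteq Z$, and the second term is at most $|Z\setminus R|=|R\setminus Z|$.

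The remaining values of $\theta\in[0,W]$ have measure at most $f_\kappa+2\tau$. Using \eqref{eq:misplaced} and $h\le\kappa/g$, we obtain
\[
\SC_k(M)-\SC_k(M^\circ)\le\frac2g\bigl(\kappa f_\kappa+2\kappa\tau\bigr)+\Bigl(\frac12+\frac6g\Bigr)W\Lambda .
\]
By Lemma~\ref{lem:switch}, both $\kappa f_\kappa$ and $W\Lambda$ are at most $\OPT_k$. By \eqref{eq:oracle}, $\kappa\tau\le\SC_k(M^\circ)\le\frac32\OPT_k$. The right-hand side is therefore at most $(\frac12+\frac{14}g)\OPT_k$, and adding \eqref{eq:oracle} completes the proof.
\end{proof}

\section{Conclusion and Future Directions}
On the line, an exactly optimal matching requires almost every ranking, but any fixed distortion above $1$ requires only logarithmically many. We determined this number up to an additive constant for deterministic algorithms that approximate all $k$-centrum costs at once. For a single cost in the one-sided setting, we showed that a constant number of queries suffices above distortion $3/2$ and does not suffice below it.

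Two thresholds remain undetermined. The first is the best single-objective distortion achievable with a constant number of queries in the zero-knowledge setting, where an algorithm would have to hedge on both sides at once. The second is the best simultaneous guarantee achievable with a constant number of queries by a randomized algorithm. Our results place both between $3/2$ and $3$. It would also be interesting to know whether distortion exactly $3/2$ is attainable in Theorem~\ref{thm:hedge} with a constant number of queries.

\end{document}
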